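\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
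\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\skp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title{$\mathcal{H}$-matrix approximability of inverses of Maxwell-type systems\\ and the constant rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maxwell operator is not elliptic, yet its inverse is well approximated by $\CH$-matrices. We determine what happens when the curl is replaced by an arbitrary homogeneous constant coefficient operator $\CP$ on $\R^d$, $d\ge2$. For coercive problems in the whole space there is a dichotomy. If the symbol of $\CP$ has constant rank, then for all bounded measurable materials the admissible blocks of the solution operator, on boxes of bounded size, have rank $r$ approximations with error $O(\exp(-br^{1/(d-1)}))$, and this exponent is optimal. Otherwise the worst block error decays at best algebraically, already for constant materials. For hypoelliptic systems and small tolerances, we express the worst-case numerical rank of a single block, up to constant factors, through the complex characteristic variety. If the rank of the symbol is constant over $\C$, the optimal rate also holds for well-posed time-harmonic problems at fixed frequency on Lipschitz domains with essential boundary conditions. It then holds as well for inverses of finite element matrices on shape-regular meshes, provided that the finite element space has a stable local basis and a locally bounded projection.
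\end{abstract}

\section{Introduction}

In many field theories the energy controls the unknown $u$ and only one particular combination $\CP u$ of its derivatives. In electromagnetics $\CP$ is the curl. In other models it is the divergence, an exterior derivative, the double divergence of a tensor, or the Saint-Venant incompatibility. These operators have kernels of infinite dimension, so the associated equations are not elliptic and the energy spaces are not compactly embedded in $L^2$.

The $\CH$-matrices of \cite{Hac99,Hac15} are attractive for such systems because their arithmetic does not refer to the structure of the equation. It can, however, only succeed if the blocks of the inverse that couple well separated regions have small numerical rank. So far, this property has been established one equation at a time. For scalar elliptic problems with rough coefficients it goes back to \cite{BH03}, with an error $\exp(-br^{1/(d+1)})$ in the block rank $r$. Fully discrete versions are in \cite{FMP15,AFM21}, and the magnetostatic operator is treated in \cite{BO09}. Faustmann, Melenk, and Parvizi \cite{FMP21} obtained the rate $\exp(-br^{1/4}/\ln r)$ for lowest order edge element matrices of the time-harmonic Maxwell equations, for constant coefficients and quasi-uniform meshes satisfying a topological assumption. Ma \cite{Ma26} reached $\exp(-br^{1/d})$ in an abstract framework whose two hypotheses he verified for a list of equations with rough coefficients, Maxwell's among them; see \cite{MZ25} for edge elements. For scalar symmetric diffusion, the sharp local rate $\exp(-br^{1/(d-1)})$ was recently proved by Jin \cite{Jin26} and by Hauck, Ma, and Peterseim \cite{HMP26}.

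The work \cite{FMP21} is our starting point. It shows that ellipticity is not necessary, and it makes up for the missing compactness with a Helmholtz decomposition that is specific to the curl. This leaves open which property of a system is really responsible for the low ranks. We answer this question for coercive problems in $\R^d$, an arbitrary constant coefficient operator $\CP$ with symbol $P$, and bounded measurable material laws. The answer depends only on the polynomial
\[
p(\xi)=\det\bigl(I+P(\xi)^HP(\xi)\bigr).
\]
If $p$ is elliptic, all admissible blocks of bounded size are approximated at the optimal rate $\exp(-br^{1/(d-1)})$. If it is not, the worst block error decays at best algebraically, already for a constant material (Theorem~\ref{th:dichotomy}). For homogeneous $\CP$, ellipticity of $p$ is exactly the \emph{constant rank condition} of \cite{SW71,Mur81}. Behind this dichotomy is a formula. Let $V(\lambda)$ be the volume of the set of real frequencies within distance $\lambda$ of the complex zeros of $p$. If $p$ is hypoelliptic, $R\le1$, and $t\gtrsim\ln(2/R)$, then the worst-case rank that is needed for accuracy $e^{-t}$ on a box of size $R$ is comparable to $R^dV(t/R)/t$ (Theorem~\ref{th:ranklaw}).

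At a boundary, constant rank over $\R$ no longer suffices (Appendix~\ref{sec:appendix}). We prove that constant rank over $\C$ does, on every bounded Lipschitz domain with essential boundary conditions. This result covers well-posed indefinite problems and their finite element matrices, if the discrete space has a stable local basis and a locally bounded projection (Theorem~\ref{th:fem}). For $\CP=\curl$ it gives the rate $\exp(-b\sqrt r)$ for rough coefficients and all shape-regular meshes. On bounded domains we do not claim that the complex condition is necessary, and we do not track the dependence on the frequency.

Our whole space proof uses no compact embedding and no potentials. A solution provides a field $e=(u,\CP u)$ and a flux $j$, each subject to a constant coefficient constraint, and its local energy is their pairing against a cut-off function. We bound this pairing by the values of $e$ and $j$ in a thin shell, up to a controlled number of linear conditions. This is a quantitative relative of the div-curl lemma of Murat and Tartar \cite{Mur81,Tar79}, and the material law plays no role in it. The minors of $P$ reduce the bound to a scalar Poincar\'e-type inequality on thin slabs (Lemma~\ref{lem:slab}), which is the main new tool.

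Several ingredients are borrowed. The shells are combined with the determinant argument of Li and Wang \cite{LW00}, as in \cite{Jin26,HMP26}. Exterior powers of a symbol are used to build annihilators in \cite{AS23}. For scalar equations with \emph{constant} coefficients, the size of solution spaces was related to ellipticity and hypoellipticity in the theory of functional dimension \cite{Kom66,Zie75,Lan85}, and our lower bounds by exponential solutions are in that tradition. Constant rank over $\C$ is studied in \cite{HNR21,GS22}. Our regular decomposition for this class follows the method of Smith \cite{Smi70} for injective symbols. For particular complexes such decompositions are well known \cite{Hip02,CM10,AH21}.

Section~\ref{sec:main} introduces the problems and states the results. Section~\ref{sec:helmholtz} provides two substitutes for the Helmholtz decomposition. In Section~\ref{sec:lowdim} we derive Caccioppoli-type inequalities on subspaces of finite codimension and iterate them. The theorems are proved in Section~\ref{sec:proof}.

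\medskip
Our notation is as follows. We write $\norm{\cdot}_O$ for the $L^2(O)$-norm of scalar or vector fields and omit $O=\R^d$. The inner product $\skp{\cdot,\cdot}$ is linear in its first argument. Functions on $\Omega$ are extended by zero, and $H^k_0(\Omega)$ consists of the functions in $H^k(\R^d)$ that vanish outside $\Omega$. We set $D=-i\nabla$ and $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx$. Multiplication by the indicator function of $X$ is denoted by $\one_X$. The positive constants $b$, $c$, $C$, and those hidden in $\lesssim$ and $\sim$, may change from line to line. They depend only on the data listed in the theorem that is being proved.

\section{Main results}\label{sec:main}

\subsection{Model problems}

Let $d\ge2$. Let $P(\xi)$ be an $n'\times n$ matrix of complex polynomials in $d$ variables with maximal degree $m\ge1$, and put $\CP:=P(D)$. We call $P$ \emph{homogeneous} if all its nonzero entries are homogeneous of degree $m$. A homogeneous $P$ has \emph{constant rank over} $\mathbb K\in\{\R,\C\}$ if $\rank P(\xi)$ is the same for all $\xi\in\mathbb K^d\setminus\{0\}$. We set
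\[
\CE u:=(u,\CP u),\qquad \BH(\CP):=\{u\in L^2(\R^d)^n\colon \CP u\in L^2(\R^d)^{n'}\}.
\]
This is a Hilbert space with norm $\norm{\CE u}$. For $\Lambda\ge1$, let $\CM(\Lambda)$ be the class of measurable square matrix functions $K$, of the size required by the context, with
\[
|K(x)y|\le\Lambda|y|,\qquad \operatorname{Re}\,(y^HK(x)y)\ge|y|^2\qquad\text{for all $y$ and almost all $x$}.
\]

\paragraph{The whole space.} For $K\in\CM(\Lambda)$ and $f\in L^2(\R^d)^n$, let $G_Kf\in\BH(\CP)$ be the solution $u$ of
\begin{equation}\label{eq:whole}
\skp{K\CE u,\CE v}=\skp{f,v}\qquad\forall v\in\BH(\CP).
\end{equation}
It exists by the Lax--Milgram lemma, and $\norm{\CE G_Kf}\le\norm f$. For $K=I$, the equation reads $\CL u:=u+\CP^*\CP u=f$. The determinant of the symbol of $\CL$ is
\[
p(\xi)=\det\bigl(I+P(\xi)^HP(\xi)\bigr)\ge1,\qquad\xi\in\R^d.
\]
This is a polynomial of some even degree $2\ell\ge2$, which we extend to $\C^d$. It is \emph{elliptic} if its homogeneous part $p_{2\ell}$ of top degree has no zero in $\R^d\setminus\{0\}$. We define
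\begin{equation}\label{eq:V}
\delta(\xi):=\dist\bigl(\xi,\{\zeta\in\C^d\colon p(\zeta)=0\}\bigr),\qquad
V(\lambda):=\bigl|\{\xi\in\R^d\colon\delta(\xi)\le\lambda\}\bigr|.
\end{equation}
The polynomial $p$ is \emph{hypoelliptic} if $\delta(\xi)\to\infty$ as $|\xi|\to\infty$, see \cite[Sec.~11.1]{Hor83}. Since $\delta$ is $1$-Lipschitz, this holds if and only if $V(\lambda)<\infty$ for all $\lambda$.

\paragraph{Bounded domains.} Let $\Omega\subset\R^d$ be a bounded Lipschitz domain of arbitrary topology, and let $\BH_0(\CP,\Omega)$ consist of the fields in $\BH(\CP)$ that vanish outside $\Omega$. For $K_0,K_1\in\CM(\Lambda)$ and $\kappa\in\C\setminus\{0\}$, the time-harmonic problem is to find $u\in\BH_0(\CP,\Omega)$ with
\begin{equation}\label{eq:domain}
a(u,v):=\skp{K_1\CP u,\CP v}-\kappa\skp{K_0u,v}=\skp{f,v}\qquad\forall v\in\BH_0(\CP,\Omega).
\end{equation}
For $\CP=\curl$, these are Maxwell's equations in a cavity with perfectly conducting walls.

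\subsection{Discretization by finite elements}

For the discretization, let $\Omega$ be polyhedral and let $\T_h$ be a conforming $\gamma$-shape regular simplicial mesh of $\Omega$ with element diameters $h_T$. The mesh need not be quasi-uniform. The patch $\omega_T$ consists of $T$ and a fixed number of layers of neighboring elements. Patches are connected, they contain a bounded number of elements of comparable size, and they have bounded overlap. Let $\BX_h\subset\BH_0(\CP,\Omega)$ be a space of piecewise polynomials of fixed degree with basis $\Psi_1,\dots,\Psi_N$, and let $\BA_{ij}:=a(\Psi_j,\Psi_i)$.

\begin{assumption}\label{ass:fem}
There is a constant $C_0$ with the following properties.
\begin{enumerate}[(i)]
\item Each $\Psi_i$ is supported in a patch. For all $u=\sum_i\Bx_i\Psi_i$ and $T\in\T_h$,
\begin{equation}\label{eq:basis}
C_0^{-1}\norm u_T^2\le\sum_{i\colon T\subset\supp\Psi_i}|\Bx_i|^2\le C_0\norm u_T^2.
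\end{equation}
\item There is a linear projection $\Pi_h$ of $\BH_0(\CP,\Omega)$ onto $\BX_h$ such that, for all $u$ and $T\in\T_h$,
\begin{equation}\label{eq:proj}
\norm{\Pi_hu}_T\le C_0\bigl(\norm u_{\omega_T}+h_T^m\norm{\CP u}_{\omega_T}\bigr),\qquad
\norm{\CP\Pi_hu}_T\le C_0\norm{\CP u}_{\omega_T}.
\end{equation}
\end{enumerate}
\end{assumption}

Part (i) holds for the usual finite element bases after normalization in $L^2$. Part (ii) is the standard bound for local commuting projections. It holds for Lagrange elements with $\CP=\nabla$ \cite{SZ90}. On tetrahedral meshes, it holds for Raviart--Thomas elements with $\CP=\operatorname{div}$ \cite{EGSV22} and for N\'ed\'elec elements of any fixed order with $\CP=\curl$ \cite[Sec.~3]{CFV22}.

\subsection{Hierarchical matrices}

A \emph{box} $B_R$ is an open axis-parallel cube of side length $R$, and $B_{\theta R}$ is the concentric box of side length $\theta R$.

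\begin{definition}[admissibility]
Fix $\eta>0$. A pair of boxes $(X,Y)$ is \emph{admissible} if $\min\{\diam X,\diam Y\}\le\eta\dist(X,Y)$. A pair of index sets $\tau,\sigma\subset\mathcal I:=\{1,\dots,N\}$ is admissible if there is an admissible pair of boxes whose closures contain $\bigcup_{i\in\tau}\supp\Psi_i$ and $\bigcup_{i\in\sigma}\supp\Psi_i$, respectively.
\end{definition}

For a bounded operator $F$ between Hilbert spaces, let
\begin{equation}\label{eq:sv}
s_r(F):=\inf_{\rank F'<r}\norm{F-F'}=\sup_{\dim U=r}\ \min_{0\ne f\in U}\frac{\norm{Ff}}{\norm f}
\end{equation}
be its singular values, and let $\rank_\varepsilon F$ be the number of those that exceed $\varepsilon$. We will use that
\begin{equation}\label{eq:subadd}
s_{Lr+1}(F_1+\dots+F_L)\le s_{r+1}(F_1)+\dots+s_{r+1}(F_L).
\end{equation}
The \emph{worst block error} of an operator $G$ on $L^2$ at rank $r$ is
\[
\err_r(G):=\sup\{s_{r+1}(\one_XG\one_Y)\colon (X,Y)\text{ admissible boxes with side lengths}\le1\}.
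\]

On the matrix level we use the standard notions of \cite{Hac15}. We are given a cluster tree $\mathbb T_{\mathcal I}$ and the partition of $\mathcal I\times\mathcal I$ that is obtained by subdividing pairs of clusters of equal level until they are admissible or one of them is a leaf. The sparsity constant $C_{\rm sp}$ bounds the number of blocks in which a cluster occurs as row or as column cluster. An \emph{$\CH$-matrix of blockwise rank $r$} has rank at most $r$ on each admissible block of the partition.

\subsection{Statement of the results}

The first theorem characterizes the systems whose solution operators have uniformly low block ranks.

\begin{theorem}[dichotomy]\label{th:dichotomy}
Let $G_K$ be the solution operator of \eqref{eq:whole}. There are constants $b,c,C>0$, depending only on $P$, $\Lambda$, and $\eta$, such that the following holds for all $r\ge1$.
\begin{enumerate}[(i)]
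\item If $p$ is elliptic, then
\[
c\,e^{-Cr^{1/(d-1)}}\le\err_r(G_I)\le\sup_{K\in\CM(\Lambda)}\err_r(G_K)\le Ce^{-br^{1/(d-1)}}.
\]
\item If $p$ is not elliptic, then $\err_r(G_I)\ge c\,r^{-4\ell m}$.
\end{enumerate}
If $P$ is homogeneous, then $p$ is elliptic if and only if $P$ has constant rank over $\R$.
\end{theorem}

The second theorem gives the numerical rank of the interaction between one box and its whole far field.

\begin{theorem}[rank formula]\label{th:ranklaw}
For a box $B_R$ with $R\le1$, let $F_{K,R}:=\one_{B_R}G_K\one_{\R^d\setminus B_{2R}}$.
\begin{enumerate}[(i)]
\item There is a constant $C$, depending only on $d$, $n$, $n'$, $m$, and $\Lambda$, such that
\[
\rank_{e^{-t}}F_{K,R}\le C\,\frac{R^d}{t}\,V\Bigl(\frac{Ct}{R}\Bigr)\qquad\text{for all $K\in\CM(\Lambda)$ and $t\ge1$}.
\]
\item Let $p$ be hypoelliptic. There are constants $c,C,t_0>0$, depending only on $P$ and $\Lambda$, such that for all $t\ge t_0\ln(2/R)$
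\[
c\,\frac{R^d}{t}\,V\Bigl(\frac tR\Bigr)\le\rank_{e^{-t}}F_{I,R}\le\sup_{K\in\CM(\Lambda)}\rank_{e^{-t}}F_{K,R}\le C\,\frac{R^d}{t}\,V\Bigl(\frac tR\Bigr).
\]
\end{enumerate}
\end{theorem}

The third theorem deals with boundaries, indefinite problems, and matrices.

\begin{theorem}[bounded domains and FEM matrices]\label{th:fem}
Let $P$ be homogeneous and of constant rank over $\C$. Let $\Omega$ be a bounded Lipschitz domain, $K_0,K_1\in\CM(\Lambda)$, $\kappa\ne0$, and $r\ge1$.
\begin{enumerate}[(i)]
\item If \eqref{eq:domain} is uniquely solvable with a bounded solution operator $G$ on $L^2(\Omega)^n$, then
\[
\err_r(G)\le C(1+\norm G)\,e^{-br^{1/(d-1)}}.
\]
\item If $\Omega$ is polyhedral, Assumption~\ref{ass:fem} holds, and $\BA$ is invertible, then there is an $\CH$-matrix $\BB_\CH$ of blockwise rank $r$ with
\[
\norm{\BA^{-1}-\BB_\CH}_2\le C\,C_{\rm sp}\bigl(1+\operatorname{depth}(\mathbb T_{\mathcal I})\bigr)\bigl(1+\norm{\BA^{-1}}_2\bigr)\,e^{-br^{1/(d-1)}}.
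\]
\end{enumerate}
The constants $b,C>0$ depend only on $P$, $\Omega$, $\Lambda$, $\kappa$, and $\eta$. In (ii) they also depend on $\gamma$, $C_0$, the polynomial degree, and the number of layers in a patch.
\end{theorem}

\begin{remark}[examples]
\begin{enumerate}
\item The exterior derivative, the symmetric gradient, the Hessian, the Saint-Venant operator, and $\operatorname{div}\operatorname{div}$ have constant rank over $\C$. Indeed, their symbols are equivariant under $GL(d,\C)$, which acts transitively on $\C^d\setminus\{0\}$.
\item In the setting of \cite{FMP21}, the norm $\norm{\BA^{-1}}_2$ is bounded for the normalized basis. After rescaling to the edge basis used there, Theorem~\ref{th:fem}(ii) replaces $h^{-1}e^{-br^{1/4}/\ln r}$ by $h^{-1}e^{-b\sqrt r}$, without the topological assumptions on domain and mesh.
\item For $d=2$ and $\CP u=(\partial_2u_1+\partial_1u_2,\ \partial_2u_2)$, the rank is not constant. Here $p=\xi_1^2+(1+\xi_2^2)^2$, so that $\delta(\xi)\sim1+|\xi_1|^{1/2}+|\xi_2|$ and $V(\lambda)\sim\lambda^3$ for large $\lambda$. The worst-case rank for a small tolerance $\varepsilon$ is thus of order $R^{-1}\ln^2(1/\varepsilon)$. Every single block is compressible, but not uniformly in its size.
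\end{enumerate}
\end{remark}

\section{Helmholtz decompositions: in frequency space and on Lipschitz domains}\label{sec:helmholtz}

Let $E(\xi)$ be the symbol of $\CE$, with columns $E_1(\xi),\dots,E_n(\xi)$. For $\xi\in\R^d$, let $\Gamma(\xi)$ be the orthogonal projection onto the range of $E(\xi)$. The multipliers $\Gamma$ and $I-\Gamma$ split a field into a part of the form $\CE u$ and a part that is annihilated by $\CE^*$. We encode this splitting in the polynomial
\[
w(\xi):=E_1(\xi)\wedge\dots\wedge E_n(\xi),\qquad |w(\xi)|^2=\det\bigl(E(\xi)^HE(\xi)\bigr)=p(\xi).
\]
It has degree $\ell$. Up to signs, its components are the constant $1$ and the minors of $P$ of all sizes. The first lemma measures how much a cut-off function mixes the two parts.

\begin{lemma}[decomposition of cut-off fields]\label{lem:helmholtz}
Let $O\subset\R^d$ be open and $\chi\in C_0^\infty(O)$. Let $e,j\in L^2(O)^{n+n'}$ satisfy $e=\CE u$ for some $u$ and $\CE^*j=0$, in the sense of distributions on $O$. Then, at every $\xi\in\R^d$,
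\[
|(I-\Gamma)\widehat{\chi e}|\lesssim\sum_{0<|\alpha|\le\ell}\frac{|\partial^\alpha w|}{|w|}\,\bigl|\widehat{(\partial^\alpha\chi)e}\bigr|,\qquad
|\Gamma\widehat{\chi j}|\lesssim\sum_{0<|\alpha|\le\ell}\frac{|\partial^\alpha w|}{|w|}\,\bigl|\widehat{(\partial^\alpha\chi)j}\bigr|.
\]
The constants depend only on $n$ and $n'$.
\end{lemma}

\begin{proof}
For real $\xi$ and $y\in\C^{n+n'}$, define the polynomial matrices $W_1$ and $W_2$ by the exterior product and the bilinear contraction
\[
W_1(\xi)y:=y\wedge w(\xi),\qquad
W_2(\xi)y:=y\,\lrcorner\,\overline{w(\xi)}=\sum_{i=1}^n(-1)^{i-1}\bigl(E_i(\xi)^Hy\bigr)\bigwedge_{i'\ne i}\overline{E_{i'}(\xi)}.
\]
Then $W_1E=0$, and $W_2$ is a polynomial matrix times $E^H$. Hence $W_1(D)e=0$ and $W_2(D)j=0$ in $O$. Since $w(\xi)$ is a multiple of the exterior product of an orthonormal basis of the range of $E(\xi)$, we have
\begin{equation}\label{eq:W}
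|W_1y|=|w|\,|(I-\Gamma)y|,\qquad|W_2y|=|w|\,|\Gamma y|.
\end{equation}
The matrices $W_1$ and $W_2$ depend linearly on $w$ and $\overline w$, so $|\partial^\alpha W_i|\lesssim|\partial^\alpha w|$. Testing $W_1(D)e=0$ with $\chi(x)e^{-i\xi\cdot x}$ and using the Leibniz rule gives
\[
\sum_{|\alpha|\le\ell}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha W_1(\xi)\,\widehat{(D^\alpha\chi)e}(\xi)=0.
\]
We solve for the term with $\alpha=0$ and use \eqref{eq:W}. The same argument applies to $W_2$ and $j$.
\end{proof}

The multiplier $\Gamma$ does not respect boundary conditions. On domains we use the following decomposition instead.

\begin{lemma}[regular decomposition]\label{lem:regular}
Let $P$ be homogeneous and of constant rank over $\C$. There is a homogeneous constant coefficient operator $\CB$ of some order $m'\ge1$ with $\CP\CB=0$ that has the following property. On every bounded Lipschitz domain $\Omega$, each $u\in\BH_0(\CP,\Omega)$ can be written as $u=z+\CB\varphi$, where $z\in H_0^m(\Omega)$ and $\varphi\in H_0^{m'}(\Omega)$ depend linearly on $u$ and
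\[
\norm z_{H^m}+\norm\varphi_{H^{m'}}\le C\norm{\CE u}.
\]
The constant depends only on $P$ and $\Omega$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} (algebra) Let $\varrho$ be the rank of $P$, and let $P_{IJ}$ be a $\varrho\times\varrho$ submatrix. Since all minors of size $\varrho+1$ vanish, the formula for bordered determinants gives
\[
P_{\bullet J}\operatorname{adj}(P_{IJ})P_{I\bullet}=\det(P_{IJ})\,P.
\]
The homogeneous polynomials $\det P_{IJ}$ have no common zero in $\C^d\setminus\{0\}$. By the Nullstellensatz, there is $m'\ge\varrho m$ such that each monomial $\xi^\beta$ with $|\beta|=m'$ is a combination of them with homogeneous coefficients. We thus find matrices $C_\beta$, homogeneous of degree $m'-m$, with $PC_\beta P=\xi^\beta P$. Put $B_\beta:=\xi^\beta I-C_\beta P$ and, for tuples $\varphi=(\varphi_\beta)_{|\beta|=m'}$, let $\CB\varphi:=\sum_\beta B_\beta(D)\varphi_\beta$. Then $\CP\CB=0$.

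\textbf{Step 2:} (kernels in a cone) Let $\mathcal C$ be the intersection of a closed cone that has vertex $0$ and nonempty interior with a ball around $0$. Choose a smooth function $\psi$ on the unit sphere that has integral $1$ and is supported in the directions of $\mathcal C$. Integrating Taylor's formula along rays against $\psi$ shows that the Dirac measure equals
\[
\sum_{|\beta|=m'}\partial^\beta\Bigl(\frac{m'}{\beta!}\,\frac{x^\beta}{|x|^d}\,\psi\Bigl(\frac x{|x|}\Bigr)\Bigr).
\]
We multiply the functions in parentheses by a cut-off function that equals $1$ near $0$. This yields a representation of the Dirac measure as $g_0+\sum_\beta D^\beta g_\beta$, where all kernels are supported in $\mathcal C$ and $g_0\in C_0^\infty(\R^d)$. Each $g_\beta$ is smooth away from $0$ and homogeneous of degree $m'-d$ near $0$. A decomposition into dyadic annuli therefore gives $|\widehat g_\beta(\xi)|\lesssim(1+|\xi|)^{-m'}$. Since $D^\beta=C_\beta(D)\CP+B_\beta(D)$, we obtain
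\[
u=z_{\mathcal C}+\CB\varphi_{\mathcal C},\qquad z_{\mathcal C}:=g_0*u+\sum_\beta C_\beta(D)(g_\beta*\CP u),\qquad\varphi_{\mathcal C}:=(g_\beta*u)_\beta,
\]
with $\norm{z_{\mathcal C}}_{H^m}\lesssim\norm{\CE u}$ and $\norm{\varphi_{\mathcal C}}_{H^{m'+k}}\lesssim\norm u_{H^k}$ for $k\ge0$.

\textbf{Step 3:} (boundary conditions) As $\Omega$ is Lipschitz, $\overline\Omega$ is covered by finitely many open sets $O_i$ with truncated cones $\mathcal C_i$ such that $x-\mathcal C_i$ misses $\Omega$ for all $x\in O_i\setminus\Omega$. Then $z_{\mathcal C_i}$ and $\varphi_{\mathcal C_i}$ vanish on $O_i\setminus\Omega$. Choose $\chi_i\in C_0^\infty(O_i)$ with $\sum_i\chi_i=1$ on $\overline\Omega$. Then
\[
u=u'+\CB\sum_i\chi_i\varphi_{\mathcal C_i},\qquad u':=\sum_i\bigl(\chi_iz_{\mathcal C_i}+[\chi_i,\CB]\varphi_{\mathcal C_i}\bigr).
\]
Here $\sum_i\chi_i\varphi_{\mathcal C_i}\in H^{m'}_0(\Omega)$, $u'$ vanishes outside $\Omega$, and $\CP u'=\CP u$. The commutators have order at most $m'-1$. Hence $\norm{u'}_{H^{k+1}}\lesssim\norm u_{H^k}+\norm{\CP u}$ for $0\le k<m$. Applying the map $u\mapsto u'$ a total of $m$ times produces $z$, and $\varphi$ is the sum of the potentials from these $m$ steps.
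\end{proof}

\section{Low-dimensional approximation of local solutions}\label{sec:lowdim}

Throughout this section, $B_R$ is a box with $R\le1$. For $k\in\N$, we divide $B_{2R}\setminus B_R$ into $k$ shells of thickness $R/(2k)$ by setting
\[
B^i:=B_{(1+i/k)R}\quad(0\le i\le k),\qquad S^i:=B^i\setminus B^{i-1}\quad(1\le i\le k).
\]
We show that, up to finitely many linear conditions, a local solution loses a fixed fraction of its norm across each shell.

\subsection{A Poincar\'e-type inequality on thin slabs}

For $\theta\in\R^d$, let $\mathbb L_\theta:=\theta+(\pi/R)\Z^d$. For functions supported in $\overline{B_{2R}}$, Parseval's identity reads
\begin{equation}\label{eq:parseval}
\skp{f,g}=(2R)^{-d}\sum_{\xi\in\mathbb L_\theta}\widehat g(\xi)^H\widehat f(\xi).
\end{equation}
For cut-off functions that vary on the scale $1/\lambda$, Lemma~\ref{lem:helmholtz} leads to the weight
\[
\mu(\xi):=\sum_{0<|\alpha|\le\ell}\lambda^{|\alpha|}\frac{|\partial^\alpha w(\xi)|}{|w(\xi)|}.
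\]
If $\CP=\nabla$, then $\mu\sim\lambda/(1+|\xi|)$, and the next lemma is the dual form of the Poincar\'e inequality on cells of size $1/\lambda$. In general, vanishing cell averages are replaced by zeros of $\widehat f$ on the characteristic variety.

\begin{lemma}\label{lem:slab}
Let $\lambda\ge1/R$ and $V(2\sqrt d\,\lambda)<\infty$. There is a shift $\theta$ with the following property. For every slab $S=\{x\in B_{2R}\colon|x_i-x_i^0|\le1/\lambda\}$, $1\le i\le d$, there is a subspace of $L^2(S)$ of codimension at most $CR^{d-1}\lambda^{-1}V(2\sqrt d\,\lambda)$ on which
\begin{equation}\label{eq:slab}
(2R)^{-d}\sum_{\xi\in\mathbb L_\theta}\mu(\xi)^2|\widehat f(\xi)|^2\le C\norm f^2.
\end{equation}
The constant depends only on $d$, $n$, $n'$, and $m$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} (good and bad cubes) Tile the frequency space by axis-parallel cubes $Q$ of side length $\lambda$, and let $w_Q:=\sup_Q|w|$. By scaling and the equivalence of norms on polynomials,
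\begin{equation}\label{eq:mu}
\mu\lesssim w_Q/|w|\quad\text{on }Q.
\end{equation}
Call $Q$ \emph{good} if $\delta\ge\sqrt d\,\lambda$ everywhere on $Q$, and \emph{bad} otherwise. For two points $\xi,\tilde\xi$ of a good cube, all roots of $z\mapsto p(\xi+z(\tilde\xi-\xi))$ have modulus at least $1$, so that $p(\tilde\xi)\le4^\ell p(\xi)$. Thus $\mu\lesssim1$ on good cubes, and by \eqref{eq:parseval} they contribute at most $C\norm f^2$ to \eqref{eq:slab}. On bad cubes we have $\delta\le2\sqrt d\,\lambda$. Their total volume is therefore at most $V(2\sqrt d\,\lambda)$.

\textbf{Step 2:} (choice of the lattice) A nonzero scalar polynomial $g$ of degree at most $\ell$ satisfies
\[
\frac1{|Q|}\int_Q\ln|g|\ge\ln\sup_Q|g|-C.
\]
In one variable this follows by splitting $g$ into linear factors. In $d$ variables, we apply it to one variable at a time and replace that variable by the coordinate of a maximum point. Taking for $g$ the component of $w$ with the largest supremum on $Q$, we get
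\begin{equation}\label{eq:log}
\int_Q\log_2\frac{w_Q}{|w|}\lesssim|Q|.
\end{equation}
A \emph{bad segment} $I$ is the intersection of a bad cube $Q$ with an axis-parallel line that passes through $Q$ and through a point of $\mathbb L_\theta$. Put
\[
w_I:=\sup_I|w|,\qquad k_I:=\lceil\log_2(w_Q/w_I)\rceil.
\]
Then $k_I\le1+\log_2(w_Q/|w|)$ on $I$. The average of $\sum_I(1+k_I)$ over all shifts $\theta$ in a period cell is therefore at most
\[
d\Bigl(\frac R\pi\Bigr)^{d-1}\lambda^{-1}\sum_{Q\text{ bad}}\int_Q\Bigl(2+\log_2\frac{w_Q}{|w|}\Bigr).
\]
By \eqref{eq:log} and Step~1, we can fix $\theta$ such that the sum over the bad segments of all $d$ directions satisfies
\begin{equation}\label{eq:count}
\sum_I(1+k_I)\lesssim R^{d-1}\lambda^{-1}V(2\sqrt d\,\lambda).
\end{equation}

\textbf{Step 3:} (the conditions on one segment) Translations do not change $|\widehat f|$, so we may assume that the slab is given by $|x_1|\le1/\lambda$. Write $\xi=(\xi_1,\xi')$, fix a lattice line with transversal frequency $\xi'$, and let $\Phi(z):=\widehat f(z,\xi')$. This is an entire function. As $p(\cdot,\xi')$ is positive on $\R$, there is a polynomial $q$ of degree at most $\ell$ with $|q(\xi_1)|=|w(\xi_1,\xi')|$ for real $\xi_1$.

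Let $I$ be a bad segment on this line, viewed as an interval with midpoint $c_I$, and set
\[
M_I:=\sup_{|z-c_I|\le2\lambda}|\Phi(z)|.
\]
Choose a circle around $c_I$ with radius in $[\lambda,2\lambda]$ whose distance from all roots of $q$ is at least $\lambda/(2\ell+1)$. For $z$ on this circle, $\xi_1\in I$, and a root $z_0$, we have $|\xi_1-z_0|\le|z-z_0|+3\lambda\lesssim|z-z_0|$. Hence $|q|\gtrsim w_I$ on the circle. We require that
\[
\frac{\Phi(z)}{(z-c_I)^{k_I}q(z)}\quad\text{has no pole inside the circle.}
\]
This amounts to at most $\ell+k_I$ linear conditions on $f$. Since $|\xi_1-c_I|\le\lambda/2$ on $I$, the maximum principle yields
\[
\frac{|\Phi(\xi_1)|}{|q(\xi_1)|}\lesssim2^{-k_I}\frac{M_I}{w_I}\le\frac{M_I}{w_Q}\qquad\text{for }\xi_1\in I.
\]
With \eqref{eq:mu} we conclude that $\mu|\widehat f|\lesssim M_I$ on $I$. We impose these conditions for all bad segments in the first coordinate direction. By \eqref{eq:count}, their number is as claimed.

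\textbf{Step 4:} (summation) Let $f_{\xi'}(x_1):=\int f(x_1,x')e^{-i\xi'\cdot x'}dx'$. This function is supported in $|x_1|\le1/\lambda$, so Plancherel's theorem gives $\int_\R|\Phi(s+iy)|^2ds\lesssim\norm{f_{\xi'}}^2_{L^2(\R)}$ for $|y|\le3\lambda$. By the mean value inequality, $\lambda^2M_I^2$ is bounded by the integral of $|\Phi|^2$ over the disc of radius $3\lambda$ around $c_I$. These discs have bounded overlap. Therefore the bad segments on one line satisfy
\[
\lambda\sum_IM_I^2\lesssim\norm{f_{\xi'}}^2_{L^2(\R)}.
\]
Each segment contains at most $1+R\lambda/\pi\le2R\lambda$ lattice points. The contribution of the bad cubes to \eqref{eq:slab} is thus at most $C(2R)^{1-d}\sum_{\xi'}\norm{f_{\xi'}}^2_{L^2(\R)}=C\norm f^2$.
\end{proof}

\subsection{The Caccioppoli-type inequality in the whole space}

\begin{lemma}[single step in the whole space]\label{lem:cacc}
Let $K\in\CM(\Lambda)$ and $V(2\sqrt d\,k/R)<\infty$. Consider the space of fields $e=\CE u\in L^2(B_{2R})$ with $\CE^*(Ke)=0$ in $B_{2R}$. For each $1\le i\le k$, it has a subspace of codimension at most $CR^dk^{-1}V(2\sqrt d\,k/R)$ on which
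\[
\norm e_{B^{i-1}}\le\vartheta\norm e_{B^i}.
\]
The constants $C$ and $\vartheta\in(0,1)$ depend only on $d$, $n$, $n'$, $m$, and $\Lambda$.
\end{lemma}

\begin{proof}
Let $\lambda:=k/R$ and $j:=Ke$. Choose a real $\chi\in C_0^\infty(B^i)$ with $\chi=1$ on $B^{i-1}$ and $|\partial^\alpha\chi|\lesssim\lambda^{|\alpha|}$ for $|\alpha|\le\ell$. Split $S^i$ into $2d$ disjoint pieces, each contained in a slab as in Lemma~\ref{lem:slab}. For $0<|\alpha|\le\ell$, the fields $\lambda^{-|\alpha|}(\partial^\alpha\chi)e$ and $\lambda^{-|\alpha|}(\partial^\alpha\chi)j$ vanish outside $S^i$. We require that the restriction of each of their components to each piece lies in the subspace of Lemma~\ref{lem:slab}. This gives the stated codimension.

Let $\norm\cdot_\theta$ be the norm on the lattice that is given by the right-hand side of \eqref{eq:parseval}. Lemmas~\ref{lem:helmholtz} and~\ref{lem:slab} yield
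\[
\norm{(I-\Gamma)\widehat{\chi e}}_\theta\lesssim\norm e_{S^i},\qquad\norm{\Gamma\widehat{\chi j}}_\theta\lesssim\norm j_{S^i}.
\]
We insert $I=\Gamma+(I-\Gamma)$ in \eqref{eq:parseval} and use $|j|\le\Lambda|e|$ to obtain
\[
\norm{\chi e}^2\le\operatorname{Re}\skp{\chi j,\chi e}\le\norm{\Gamma\widehat{\chi j}}_\theta\norm{\chi e}+\norm{\chi j}\,\norm{(I-\Gamma)\widehat{\chi e}}_\theta\le C_1\norm e_{S^i}\norm{\chi e}.
\]
Thus $\norm e^2_{B^{i-1}}\le C_1^2\bigl(\norm e^2_{B^i}-\norm e^2_{B^{i-1}}\bigr)$, which is the assertion with $\vartheta^2=C_1^2/(1+C_1^2)$.
\end{proof}

\subsection{The Caccioppoli-type inequality on bounded domains}

In this subsection, $P$ is homogeneous and of constant rank over $\C$. We treat the discrete and the continuous problem together. The pair $(\BX,\Pi)$ is either $(\BX_h,\Pi_h)$ from Assumption~\ref{ass:fem} or $\BH_0(\CP,\Omega)$ with the identity. In the second case, all conditions that refer to elements are to be omitted. We begin with the sign-flipping argument that is familiar from Maxwell's equations, cf.~\cite{Hip02}. Allowing a finite codimension removes the need for a fine mesh.

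\begin{lemma}[stability up to finite codimension]\label{lem:stab}
There are a linear map $J\colon\BX\to\BX$ with $\norm{\CE Ju}\lesssim\norm{\CE u}$ and a subspace $\BX^0\subset\BX$ of codimension at most $C$ such that
\[
\operatorname{Re}a(u,Ju)\ge\tfrac12\norm{\CE u}^2\qquad\forall u\in\BX^0.
\]
\end{lemma}

\begin{proof}
Decompose $u=z+\CB\varphi$ by Lemma~\ref{lem:regular}. Since $\CP(u-z)=0$, the second bound in \eqref{eq:proj} gives $\CP\Pi z=\CP u$. Set $Ju:=\Pi z-(u-\Pi z)/\overline\kappa$. This map is bounded, $\CP Ju=\CP u$, and
\[
a(u,Ju)=\skp{K_1\CP u,\CP u}+\skp{K_0u,u}-(1+\kappa)\skp{K_0u,\Pi z}.
\]
Let $\varepsilon\in(0,1)$. The embedding $H_0^m(\Omega)\subset L^2(\Omega)$ is compact, so $C(\varepsilon)$ linear conditions on $u$ ensure $\norm z\le\varepsilon\norm{\CE u}$. We also require $u=0$ on $\omega_T$ for the at most $C\varepsilon^{-d}$ elements with $h_T>\varepsilon$. As $\CP z=\CP u$, the first bound in \eqref{eq:proj} then gives $\norm{\Pi z}\lesssim\varepsilon\norm{\CE u}$. It remains to fix $\varepsilon$ small enough.
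\end{proof}

Multiplying $u$ by a cut-off function creates terms that the energy norm does not control. We cut off the two components of a regular decomposition instead. Let $\BY^i$ be the Hilbert space of pairs $y=(z,\varphi)\in H^m(B^i)\times H^{m'}(B^i)$ that vanish outside $\Omega$. For measurable $O\subset B^i$ we write
\[
\CS y:=z+\CB\varphi,\qquad[y]_O^2:=\sum_{|\alpha|\le m}\norm{\partial^\alpha z}_O^2+\sum_{|\alpha|\le m'}\norm{\partial^\alpha\varphi}_O^2.
\]
Since $\CP\CS y=\CP z$, we have $\norm{\CE\CS y}_O\lesssim[y]_O$. For $u\in\BX$ define
\[
|u|_i:=\min\{[y]_{B^i}\colon y\in\BY^i,\ \CS y=u\text{ on }B^i\}.
\]
The minimum is taken over a closed affine subspace, which is nonempty by Lemma~\ref{lem:regular}. The minimizer is therefore unique and linear in $u$, and $|\cdot|_i$ is a Hilbert seminorm that depends only on $u|_{B^i}$. Moreover,
\begin{equation}\label{eq:seminorms}
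\norm{\CE u}_{B_R}\lesssim|u|_0\le|u|_1\le\dots\le|u|_k\lesssim\norm{\CE u}.
\end{equation}
No regularity or topological property of $B^i\cap\Omega$ is needed here.

For fixed $i$, let $H:=R/(2k)$, and let $B^{i-1}=D_0\subset D_1\subset\dots\subset D_5=B^i$ be concentric boxes such that consecutive boundaries have distance $H/5$.

\begin{lemma}[cut-off]\label{lem:cutoff}
On the space of pairs $(u,y)\in\BX\times\BY^i$ with $\CS y=u$ on $B^i$, there is a linear map $(u,y)\mapsto u^\star\in\BX$ such that, on a subspace of codimension at most $Ck^{d-1}$,
\[
u^\star=u\text{ on }D_1,\qquad u^\star=0\text{ outside }D_4,\qquad\norm{\CE u^\star}_{D_4\setminus D_1}\lesssim[y]_{S^i}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} (cutting off the components) Choose $\chi\in C_0^\infty(D_3)$ with $\chi=1$ on $D_2$ and $|\partial^\alpha\chi|\lesssim H^{-|\alpha|}$. Put $\widetilde u:=\CS(\chi y)\in\BH_0(\CP,\Omega)$ and $u^\star:=\Pi\widetilde u$. The shell $S^i$ is tiled by at most $Ck^{d-1}$ cubes of side length $H$. On each of them, we require that the derivatives of $z$ of order less than $m$ and those of $\varphi$ of order less than $m'$ have mean value zero. The Poincar\'e inequality and the product rule give $[\chi y]_{S^i}\lesssim[y]_{S^i}$. Hence
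\begin{equation}\label{eq:tilde}
\widetilde u=u\text{ on }D_2,\qquad\widetilde u=0\text{ outside }D_3,\qquad\norm{\CE\widetilde u}_{S^i}\lesssim[y]_{S^i}.
\end{equation}
This settles the continuous case.

\textbf{Step 2:} (the projection) Call an element $T$ \emph{large} if $\omega_T$ meets $\overline{S^i}$ and $\diam\omega_T\ge H/5$. The patch of a large element contains an element of diameter at least $cH$ that meets one of the closed cubes of Step~1. By shape regularity, each cube meets only a bounded number of such elements. There are thus at most $Ck^{d-1}$ large elements. We require that both $u$ and $u^\star$ vanish on all of them.

Let $T$ be any other element. Its patch lies in $D_0$, lies outside $D_5$, or has diameter less than $H/5$. If $T$ meets $D_1$, then $\omega_T\subset D_2$, and \eqref{eq:proj} applied to $\widetilde u-u$ shows $u^\star=u$ on $T$. If $T$ meets the complement of $D_4$, then $\omega_T$ misses $D_3$, and $u^\star=0$ on $T$. If $T$ meets $D_4\setminus D_1$, then $\omega_T\subset S^i$ and $\norm{\CE u^\star}_T\lesssim\norm{\CE\widetilde u}_{\omega_T}$. We sum the squares of these bounds and use \eqref{eq:tilde}.
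\end{proof}

\begin{lemma}[single step on bounded domains]\label{lem:cacc-domain}
Consider the space of $u\in\BX$ with $a(u,v)=0$ for all $v\in\BX$ that vanish outside $B_{2R}$. For each $1\le i\le k$, it has a subspace of codimension at most $Ck^{d-1}$ on which
\[
|u|_{i-1}\le\vartheta|u|_i.
\]
The constants $C$ and $\vartheta\in(0,1)$ depend only on the data listed in Theorem~\ref{th:fem}.
\end{lemma}

\begin{proof}
Let $y$ be the minimizer for $|u|_i$, and let $u^\star$ be the cut-off of $(u,y)$. Put $v:=Ju^\star$. Let $y'$ be the restriction to $B^i$ of the regular decomposition of $v$, and let $v^\star$ be the cut-off of $(v,y')$. All these objects are linear in $u$. Hence $Ck^{d-1}$ linear conditions on $u$ ensure that $u^\star\in\BX^0$ and that the conclusions of Lemma~\ref{lem:cutoff} hold for both pairs.

Then $a(u,v^\star)=0$. The integrands of $a(u^\star,v)$ and $a(u,v^\star)$ agree on $D_1$ and vanish outside $D_4$. With $O:=D_4\setminus D_1$, Lemmas~\ref{lem:stab} and~\ref{lem:cutoff} give
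\begin{align*}
\tfrac12\norm{\CE u^\star}^2\le|a(u^\star,v)-a(u,v^\star)|&\lesssim\norm{\CE u^\star}_O\norm{\CE v}_O+\norm{\CE u}_O\norm{\CE v^\star}_O\\
&\lesssim[y]_{S^i}[y']_{S^i}\lesssim[y]_{S^i}\norm{\CE u^\star}.
\end{align*}
Since $u=u^\star$ on $B^{i-1}$, it follows from \eqref{eq:seminorms} that $|u|_{i-1}=|u^\star|_{i-1}\le C_1[y]_{S^i}$. The restriction of $y$ to $B^{i-1}$ competes in the definition of $|u|_{i-1}$. Therefore
\[
|u|_{i-1}^2\le[y]^2_{B^{i-1}}=|u|_i^2-[y]^2_{S^i}\le|u|_i^2-C_1^{-2}|u|^2_{i-1},
\]
and the assertion follows.
\end{proof}

\subsection{Combining the shells}

Imposing the conditions of all shells at once would cost a factor $k$ in the dimension. The determinant argument of \cite{LW00}, in the form used in \cite{HMP26}, avoids this loss. We include its short proof.

\begin{lemma}[multi-step estimate]\label{lem:multi}
Let $|\cdot|_0\le\dots\le|\cdot|_k$ be Hilbert seminorms on a vector space, and let $\vartheta\in(0,1)$. Suppose that for each $1\le i\le k$ we have $|f|_{i-1}\le\vartheta|f|_i$ on a subspace of codimension at most $\rho$. Then every subspace $U$ of finite dimension $r>2\rho$ contains some $f\ne0$ with $|f|_0\le\vartheta^{k/2}|f|_k$.
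\end{lemma}

\begin{proof}
We may assume that $|\cdot|_0$ is a norm on $U$. Let $\mathbf G_i$ be the Gram matrix of $|\cdot|_i$ for a fixed basis of $U$. All eigenvalues of $\mathbf G_i^{-1}\mathbf G_{i-1}$ are at most $1$. By the min-max principle, at least $r/2$ of them are at most $\vartheta^2$. Multiplying the determinants gives $\det(\mathbf G_k^{-1}\mathbf G_0)\le\vartheta^{rk}$. Hence the smallest eigenvalue of $\mathbf G_k^{-1}\mathbf G_0$ is at most $\vartheta^k$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

All lower bounds come from one construction with exponential solutions. We write
\[
V(\lambda,\Xi):=\bigl|\{\xi\in\R^d\colon\delta(\xi)\le\lambda,\ |\xi|\le\Xi\}\bigr|.
\]

\begin{lemma}\label{lem:lower}
Let $1\le1/R\le\lambda\le\Xi$. The operator $\one_{B_R}G_I\one_{B_{3R}\setminus B_{2R}}$ has at least $cR^{d-1}\lambda^{-1}V(\lambda,\Xi)$ singular values that are not smaller than $c\,\Xi^{-2m}e^{-C_2R\lambda}$. The constants $c$ and $C_2$ depend only on $P$.
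\end{lemma}

\begin{proof}
\textbf{Step 1:} (zeros on lines with real direction) Fix a finite set $\mathcal N\subset\R^d$ of unit vectors on which no nonzero homogeneous polynomial of degree at most $2\ell$ vanishes identically. We claim that there is $C_1$ with the following property. If $\delta(\xi)\le\lambda$, then for some $\nu\in\mathcal N$ the polynomial $z\mapsto p(\xi+z\nu)$ has a root with $|z|\le C_1\lambda$.

Suppose that there is no such root, and expand $p(\xi+\zeta)/p(\xi)=1+\sum_{i=1}^{2\ell}g_i(\zeta)$ into homogeneous parts. Vieta's formulas give $|g_i(\nu)|\le4^\ell(C_1\lambda)^{-i}$ for $\nu\in\mathcal N$. By the equivalence of norms, $|g_i(\zeta)|\lesssim C_1^{-i}$ for all $\zeta\in\C^d$ with $|\zeta|\le\lambda$. For large $C_1$ this contradicts $\delta(\xi)\le\lambda$.

Consequently, there is one $\nu\in\mathcal N$ for which the set of $\xi$ with $|\xi|\le\Xi$ that have such a root has measure at least $cV(\lambda,\Xi)$. This set is semialgebraic. On each real line parallel to $\nu$, the restriction of $p$ is nonzero and has at most $2\ell$ complex roots, so the set meets the line in length at most $4\ell C_1\lambda$. Its orthogonal projection $\Sigma\subset\nu^\perp$ therefore has measure at least $cV(\lambda,\Xi)/\lambda$.

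\textbf{Step 2:} (orthogonal solutions) Let $B_R$ be centered at $0$. It contains a concentric rotated cube of side length $R':=R/\sqrt d$ with one axis $\nu$. We use the other axes as coordinates in $\nu^\perp$. By averaging, some translate of $(2\pi/R')\Z^{d-1}$ contains at least $cR^{d-1}\lambda^{-1}V(\lambda,\Xi)$ points $\xi'$ of $\Sigma$. For each of them choose a zero $\zeta=\xi'+z\nu$ of $p$ with $|\operatorname{Im}z|\le C_1\lambda$ and $|\zeta|\lesssim\Xi$. Choose also a unit vector $v_\zeta$ in the kernel of the symbol of $\CL$ at $\zeta$. Every sum $u=\sum_\zeta c_\zeta e^{i\zeta\cdot x}v_\zeta$ solves $\CL u=0$. For fixed $x\cdot\nu$, its terms are orthogonal on every period cell in $\nu^\perp$, and so are their derivatives. A bounded number of period cells covers the projection of $B_{3R}$. Hence
\[
\norm u^2_{B_R}\gtrsim R^de^{-CR\lambda}\sum_\zeta|c_\zeta|^2,\qquad
\norm{\partial^\alpha u}^2_{B_{3R}}\lesssim R^d\,\Xi^{2|\alpha|}e^{CR\lambda}\sum_\zeta|c_\zeta|^2\quad(|\alpha|\le2m).
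\]

\textbf{Step 3:} (sources) Let $\chi\in C_0^\infty(B_{3R})$ equal $1$ on $B_{2R}$, with $|\partial^\alpha\chi|\lesssim R^{-|\alpha|}\le\Xi^{|\alpha|}$. Then $f:=\CL(\chi u)$ is supported in $B_{3R}\setminus B_{2R}$, and $G_If=\chi u$. By Step~2, the map $(c_\zeta)\mapsto f$ is injective and $\norm f\lesssim\Xi^{2m}e^{C_2R\lambda}\norm{G_If}_{B_R}$. The assertion follows from \eqref{eq:sv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ranklaw}]
(i) With $\vartheta$ from Lemma~\ref{lem:cacc}, let $k:=\lceil2t/|\ln\vartheta|\rceil\sim t$. We may assume that $V(2\sqrt d\,k/R)$ is finite. On the space of sources $f$ that vanish in $B_{2R}$, consider the seminorms $|f|_i:=\norm{\CE G_Kf}_{B^i}$. They satisfy $\norm{F_{K,R}f}\le|f|_0$ and $|f|_k\le\norm f$. By Lemmas~\ref{lem:cacc} and~\ref{lem:multi} and by \eqref{eq:sv}, we have $s_r(F_{K,R})\le\vartheta^{k/2}\le e^{-t}$ for all $r>CR^dk^{-1}V(2\sqrt d\,k/R)$.

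(ii) We use two known facts. First, a hypoelliptic $p$ satisfies $\delta(\xi)\ge c|\xi|^{1/s}$ for some $s\ge1$ and all large $|\xi|$ \cite[Thm.~11.1.3]{Hor83}. Second, the finite volumes of the fibers of a semialgebraic family are given by a polynomial in globally subanalytic functions of the parameter and their logarithms \cite{CLR00}. This applies to the family in \eqref{eq:V}. Globally subanalytic functions of one variable have convergent Puiseux expansions at infinity, and $V(\lambda)>0$ for large $\lambda$. Hence $V(\lambda)$ is asymptotic to a positive multiple of $\lambda^{\nu_1}(\ln\lambda)^{\nu_2}$ for some $\nu_1,\nu_2$. In particular,
\begin{equation}\label{eq:doubling}
V(2\lambda)\lesssim V(\lambda)\qquad\text{for all large }\lambda.
\end{equation}
The upper bound follows from (i) and \eqref{eq:doubling}. For the lower bound, apply Lemma~\ref{lem:lower} with $\lambda:=t/(2C_2R)$ and $\Xi:=C\lambda^s$, where $C\ge1$ is so large that $V(\lambda,\Xi)=V(\lambda)$. If $t\ge t_0\ln(2/R)$ with $t_0$ large, then $\lambda\ge1/R$, and the singular values provided by the lemma are at least $c(R/t)^{2ms}e^{-t/2}>e^{-t}$. By \eqref{eq:doubling}, their number is at least $cR^dt^{-1}V(t/R)$.
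\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}]
\textbf{Step 1:} (upper bound) Let $p$ be elliptic. For $|\xi|\ge1$ and $\zeta\in\C^d$ with $|\zeta|\le|\xi|$, we have
\[
|p(\xi+\zeta)-p_{2\ell}(\xi)|\lesssim(1+|\zeta|)|\xi|^{2\ell-1},\qquad p_{2\ell}(\xi)\gtrsim|\xi|^{2\ell}.
\]
Hence $\delta(\xi)\ge c|\xi|-1$, and $V(\lambda)\lesssim\lambda^d$ for $\lambda\ge1$. Theorem~\ref{th:ranklaw}(i) gives $\rank_{e^{-t}}F_{K,R}\lesssim t^{d-1}$ for all $t\ge1$. As $\norm{F_{K,R}}\le1$, this means $s_{r+1}(F_{K,R})\le Ce^{-br^{1/(d-1)}}$ for all $r\ge0$, uniformly in $R\le1$.

Let $(X,Y)$ be admissible. Since $G_K^*=G_{K^H}$, we may assume that $X$ is the smaller box. Divide $X$ into $\lceil\eta\rceil^d$ congruent boxes $B_R$. None of the doubled boxes $B_{2R}$ meets $Y$, so \eqref{eq:subadd} yields the upper bound in (i).

\textbf{Step 2:} (lower bounds) Tile $B_R$ and $B_{3R}\setminus B_{2R}$ by congruent boxes that are so small that all resulting pairs are admissible. The number $L$ of pairs depends only on $d$ and $\eta$. By \eqref{eq:subadd},
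\begin{equation}\label{eq:transfer}
s_{Lr+1}(\one_{B_R}G_I\one_{B_{3R}\setminus B_{2R}})\le L\err_r(G_I).
\end{equation}
We have $\delta(\xi)\le|\xi|+\delta(0)$, and so $V(\lambda,\lambda)\gtrsim\lambda^d$ for large $\lambda$. Lemma~\ref{lem:lower} with $R=1$ and $\Xi=\lambda=Cr^{1/(d-1)}$, together with \eqref{eq:transfer}, proves the lower bound in (i).

Now let $p_{2\ell}(\xi_0)=0$ for a real unit vector $\xi_0$. Then $p(s\xi_0)\lesssim s^{2\ell-1}$ for $s\ge1$. Fix a real unit vector $\nu$ with $p_{2\ell}(\nu)\ne0$. The product of the $2\ell$ roots of $z\mapsto p(s\xi_0+z\nu)$ has modulus $p(s\xi_0)/|p_{2\ell}(\nu)|$. Therefore $\delta(s\xi_0)\le C_3s^{1-1/(2\ell)}$. For large $\Xi$, put
\[
\lambda:=2C_3\,\Xi^{1-1/(2\ell)}\in[1,\Xi],\qquad R:=1/\lambda.
\]
On the tube of radius $\lambda/2$ around $\{s\xi_0\colon1\le s\le\Xi/2\}$ we have $\delta(\xi)\le\lambda$ and $|\xi|\le\Xi$. Thus $V(\lambda,\Xi)\gtrsim\Xi\lambda^{d-1}$, and Lemma~\ref{lem:lower} provides at least $c\,\Xi^{1/(2\ell)}$ singular values of size at least $c\,\Xi^{-2m}$. The choice $\Xi=(Cr)^{2\ell}$ in \eqref{eq:transfer} proves (ii).

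\textbf{Step 3:} (homogeneous symbols) Let $P$ be homogeneous, and let $\varrho$ be its maximal rank on $\R^d$. Since $p=|w|^2$, the part $p_{2\ell}$ is the sum of the squared moduli of the $\varrho\times\varrho$ minors of $P$. It vanishes at a real $\xi$ if and only if $\rank P(\xi)<\varrho$.
\end{proof}

\begin{remark}
The solutions in Lemma~\ref{lem:lower} are supported in $B_{3R}$. Both lower bounds of Theorem~\ref{th:dichotomy} therefore also hold for \eqref{eq:domain} with $K_0=I$, $K_1=I$, and $\kappa=-1$, with constants that depend on $\Omega$; in (i) one replaces $R=1$ by a fixed $R$ with $B_{3R}\subset\Omega$. So constant rank over $\R$ remains necessary for superalgebraic convergence on bounded domains, and the exponent in Theorem~\ref{th:fem}(i) is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:fem}]
(i) Testing \eqref{eq:domain} with $u=Gf$ gives $\norm{\CP u}^2\lesssim\norm f\,\norm u+\norm u^2$, so that $\norm{\CE u}\lesssim(1+\norm G)\norm f$. If $f$ vanishes in $B_{2R}$, then $u$ belongs to the space of Lemma~\ref{lem:cacc-domain}. We apply Lemma~\ref{lem:multi} to the seminorms $f\mapsto|Gf|_i$. With \eqref{eq:seminorms} we obtain, for every $k\in\N$,
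\[
s_r(\one_{B_R}G\one_{\Omega\setminus B_{2R}})\lesssim(1+\norm G)\,\vartheta^{k/2}\qquad\text{if }r>Ck^{d-1}.
\]
We choose $k\sim r^{1/(d-1)}$ and use the trivial bound $\norm G$ for small $r$. The adjoint problem has the same form, with data $K_0^H$, $K_1^H$, and $\overline\kappa$. We can therefore pass to admissible pairs as in Step~1 of the preceding proof.

(ii) Let $(\tau,\sigma)$ be admissible with boxes $(X,Y)$. Replacing $\BA$ by $\BA^H$ if necessary, we may assume $\diam X\le\eta\dist(X,Y)\le\eta\diam\Omega$. Divide $X$ into a bounded number of congruent boxes $B_R$ with $R\le1$ and $B_{2R}\cap Y=\emptyset$.

For $\Bb\in\C^N$ supported in $\sigma$, put $\Bx:=\BA^{-1}\Bb$ and $u_\Bb:=\sum_j\Bx_j\Psi_j$. Then $a(u_\Bb,\Psi_i)=\Bb_i$ for all $i$. Assumption~\ref{ass:fem}(i) gives $\norm{u_\Bb}\sim\norm\Bx_2$. Together with $|a(u_\Bb,u_\Bb)|\le\norm\Bb_2\norm\Bx_2$, this yields
\[
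\norm{\CE u_\Bb}\lesssim(1+\norm{\BA^{-1}}_2)\norm\Bb_2.
\]
If $v\in\BX_h$ vanishes outside one of the boxes $B_{2R}$, then its coefficients with indices in $\sigma$ vanish by \eqref{eq:basis}, and so $a(u_\Bb,v)=0$. As in (i), Lemmas~\ref{lem:cacc-domain} and~\ref{lem:multi} apply to each of the maps $\Bb\mapsto u_\Bb|_{B_R}\in L^2(B_R)$. We add these maps with \eqref{eq:subadd}. Since $\norm{\Bx|_\tau}_2\lesssim\norm{u_\Bb}_X$ by \eqref{eq:basis}, we arrive at
\begin{equation}\label{eq:block}
s_{r+1}(\BA^{-1}|_{\tau\times\sigma})\lesssim(1+\norm{\BA^{-1}}_2)\,e^{-br^{1/(d-1)}}.
\end{equation}
Let $\BB_\CH$ be a best rank $r$ approximation of $\BA^{-1}$ on each admissible block, and let it equal $\BA^{-1}$ on the other blocks. The clusters of one level are disjoint. By the Schur test, the part of $\BA^{-1}-\BB_\CH$ that belongs to one level has norm at most $C_{\rm sp}$ times the largest norm of its blocks. Summing over the levels and using \eqref{eq:block} completes the proof.
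\end{proof}

\appendix
\section{Constant rank over $\R$ is not enough at a boundary}\label{sec:appendix}

The following example is modeled on the well-known lack of compactness in the $\overline\partial$-Neumann problem on product domains. It shows that $\C$ cannot be replaced by $\R$ in Theorem~\ref{th:fem}.

\begin{lemma}
Identify $\R^4$ with $\C^2$, and let $Q:=(0,1)^2$, $\Omega:=Q\times Q$, and $\CP u:=\overline\partial_1u_2-\overline\partial_2u_1$. Then $P$ has constant rank over $\R$. Let $G$ be the solution operator of \eqref{eq:domain} for $K_0=I$, $K_1=I$, and $\kappa=-1$. There is an admissible pair $(X,Y)$ of boxes in $\Omega$ for which $\one_XG\one_Y$ is not compact. In particular, $\err_r(G)$ does not tend to zero.
\end{lemma}

\begin{proof}
The symbol is a multiple of the row $(-\xi_3-i\xi_4,\ \xi_1+i\xi_2)$, which has rank one for real $\xi\ne0$. Let $Q_0,Q',Q''\subset Q$ be congruent squares such that $Q_0$ has the corner $0$ and such that $X:=Q_0\times Q'$ and $Y:=Q_0\times Q''$ are admissible. Take a nonzero $\psi\ge0$ in $C_0^\infty(Q'')$, and let $\phi\in H_0^1(Q)$ solve $\phi-\frac14\Delta\phi=\psi$. By the maximum principle, $\phi>0$ in $Q$.

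Let $g_k(z)$ be the function $\exp(-k(1+i)\overline z)$ on $Q$, normalized in $L^2(Q)$. It satisfies $\partial g_k=0$ and concentrates at the corner $0$ as $k\to\infty$. The field $u_k:=(g_k(z_1)\phi(z_2),0)$ belongs to $\BH_0(\CP,\Omega)$. Since $\CP^*v=(\partial_2v,-\partial_1v)$, we have
\[
u_k+\CP^*\CP u_k=(g_k(z_1)\psi(z_2),0)=:f_k\qquad\text{in }\Omega.
\]
Test functions are dense in $\BH_0(\CP,\Omega)$, by dilation and mollification. Hence $u_k=Gf_k$. The sequence $f_k$ is bounded and tends weakly to zero, and $\norm{f_k-\one_Yf_k}\to0$. However, $\norm{\one_XG\one_Yf_k}\to\norm\phi_{Q'}>0$.
\end{proof}

\begin{thebibliography}{EGSV22}

\bibitem[AFM21]{AFM21} N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{Approximating inverse FEM matrices on non-uniform meshes with $\mathcal H$-matrices}, Calcolo 58 (2021), Paper No.~31.

\bibitem[AH21]{AH21} D.~N. Arnold and K.~Hu, \emph{Complexes from complexes}, Found. Comput. Math. 21 (2021), 1739--1774.

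\bibitem[AS23]{AS23} A.~Arroyo-Rabasa and J.~Simental, \emph{An elementary approach to the homological properties of constant-rank operators}, C. R. Math. Acad. Sci. Paris 361 (2023).

\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. 95 (2003), 1--28.

\bibitem[BO09]{BO09} M.~Bebendorf and J.~Ostrowski, \emph{Parallel hierarchical matrix preconditioners for the curl-curl operator}, J. Comput. Math. 27 (2009).

\bibitem[CFV22]{CFV22} T.~Chaumont-Frelet and M.~Vohral\'{\i}k, \emph{A stable local commuting projector and optimal $hp$ approximation estimates in $\mathbf H(\mathrm{curl})$}, arXiv:2210.09701.

\bibitem[CLR00]{CLR00} G.~Comte, J.-M. Lion, and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math. 44 (2000), 884--888.

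\bibitem[CM10]{CM10} M.~Costabel and A.~McIntosh, \emph{On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains}, Math. Z. 265 (2010), 297--320.

\bibitem[EGSV22]{EGSV22} A.~Ern, T.~Gudi, I.~Smears, and M.~Vohral\'{\i}k, \emph{Equivalence of local- and global-best approximations, a simple stable local commuting projector, and optimal $hp$ approximation estimates in $\mathbf H(\mathrm{div})$}, IMA J. Numer. Anal. 42 (2022), 1023--1049.

\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\mathcal H$-matrix approximability of the inverses of FEM matrices}, Numer. Math. 131 (2015), 615--642.

\bibitem[FMP21]{FMP21} M.~Faustmann, J.~M. Melenk, and M.~Parvizi, \emph{$\mathcal H$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations}, arXiv:2103.14981.

\bibitem[GS22]{GS22} F.~Gmeineder and S.~Schiffer, \emph{Natural annihilators and operators of constant rank over $\mathbb C$}, arXiv:2203.10355.

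\bibitem[Hac99]{Hac99} W.~Hackbusch, \emph{A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I}, Computing 62 (1999), 89--108.

\bibitem[Hac15]{Hac15} W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.

\bibitem[Hip02]{Hip02} R.~Hiptmair, \emph{Finite elements in computational electromagnetism}, Acta Numer. 11 (2002), 237--339.

\bibitem[HMP26]{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230.

\bibitem[HNR21]{HNR21} M.~H\"ark\"onen, L.~Nicklasson, and B.~Rai\c{t}\u{a}, \emph{Syzygies, constant rank, and beyond}, arXiv:2112.12663.

\bibitem[H\"or83]{Hor83} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators II}, Springer, 1983.

\bibitem[Jin26]{Jin26} K.~Jin, \emph{Local approximation widths for elliptic equations with measurable coefficients}, manuscript, 2026, as cited in \cite{HMP26}.

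\bibitem[Kom66]{Kom66} Y.~K\=omura, \emph{Die Nuklearit\"at der L\"osungsr\"aume der hypoelliptischen Gleichungen}, Funkcial. Ekvac. 9 (1966).

\bibitem[Lan85]{Lan85} M.~Langenbruch, \emph{On the functional dimension of solution spaces of hypoelliptic partial differential operators}, Math. Ann. 272 (1985).

\bibitem[LW00]{LW00} P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of Math. (2) 152 (2000), 645--658.

\bibitem[Ma26]{Ma26} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. 26 (2026), 1699--1758.

\bibitem[Mur81]{Mur81} F.~Murat, \emph{Compacit\'e par compensation: condition n\'ecessaire et suffisante de continuit\'e faible sous une hypoth\`ese de rang constant}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 8 (1981), 69--102.

\bibitem[MZ25]{MZ25} C.~Ma and Y.~Zhang, \emph{Multiscale model reduction and two-level Schwarz preconditioner for $H(\mathrm{curl})$ elliptic problems}, arXiv:2506.07381.

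\bibitem[Smi70]{Smi70} K.~T. Smith, \emph{Formulas to represent functions by their derivatives}, Math. Ann. 188 (1970), 53--77.

\bibitem[SW71]{SW71} J.~R. Schulenberger and C.~H. Wilcox, \emph{Coerciveness inequalities for nonelliptic systems of partial differential equations}, Ann. Mat. Pura Appl. 88 (1971), 229--305.

\bibitem[SZ90]{SZ90} L.~R. Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. 54 (1990), 483--493.

\bibitem[Tar79]{Tar79} L.~Tartar, \emph{Compensated compactness and applications to partial differential equations}, Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, 1979, 136--212.

\bibitem[Zie75]{Zie75} Z.~Ziele\'zny, \emph{On the functional dimension of the space of solutions of partial differential equations}, J. Differential Equations 18 (1975).

\end{thebibliography}

\end{document}
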